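# Limits on collective learning of few-photon quantum data using lossy interference without feed-forward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measuring many copies of a quantum state together can reduce the cost of learning it by a factor as large as its dimension. For photonic data, a natural candidate for such a measurement is multi-state interference, whose two-state version is already sample-optimal for overlap estimation. Here we prove that any fixed amount of loss severely limits this route. We consider independent $K$-photon states of dimension $d$, a passive interferometer of any size without feed-forward, and an arbitrary ancilla state. All light reaches the photon counters with transmission at most $\eta<1$. Every such measurement obeys the single-copy Gill–Massar bound up to a factor $2^{O(K)}$ at fixed $\eta$. At each point of any statistical model, its entire Fisher information matrix is dominated by that of a local measurement, up to a factor $2^{O(K)}\log^2 d$. For single-photon qudits at fixed $\eta$, tomography therefore takes $\Theta(d^3/\epsilon^2)$ copies, however many are interfered at once. With the same lossy optics, one round of feed-forward to an ideal quantum memory restores the collective rate $O(d^2/\epsilon^2)$.

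## I. Introduction

The cost of learning from quantum data depends on how many copies can be measured together. Tomography of a $d$-dimensional state to trace-norm error $\epsilon$ takes $\Theta(d^2/\epsilon^2)$ copies with global measurements [1, 2]. It takes $\Theta(d^3/\epsilon^2)$ when the copies are measured one at a time, even adaptively [3]. Global measurements also predict $m$ observables at a cost polylogarithmic in $m$ and independent of $d$ [4]. Whether simple hardware can deliver these savings is a central question for quantum machine learning.

Photonics offers grounds for optimism, because bosonic interference entangles a measurement across copies without any interaction. Li *et al.* [5] showed that beamsplitters and photon counters estimate the overlap of two states as efficiently as any global measurement, up to a constant. They demonstrated this on single-photon qudits, and proposed multi-state interference as a route to the further advantages of measuring many copies jointly. This raises the question of whether a sufficiently large interferometer can stand in for a global measurement in other learning tasks.

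Earlier bounds do not settle it. The Gill–Massar inequality [6] concerns separable measurements, and its extensions [7–9] limit the number of copies measured together. An interferometer can entangle all of them. The criteria of Ref. [10] exclude exact optical implementations, yet ancillas make Bell measurements [11] and rank-one projections [12] arbitrarily accurate. With feed-forward they make linear optics universal [13]. Results on noisy boson sampling [14] concern classical simulation, chiefly for random interferometers with specific inputs. Finally, loss bounds in metrology [15] limit the information held in the state. Here loss merely erases a fraction of the copies, so the collective advantage is still present in the light that arrives.

In this study, we show that a lossy interferometer without feed-forward cannot extract that advantage from few-photon data. The bound holds for every interferometer and every ancilla state subject to the same loss. It is independent of the number of ancilla photons, and its per-copy value is independent of how many copies are interfered. For single-photon qudits at fixed loss it gives tight sample complexities for tomography and for high-precision prediction. We also show that the restriction on feed-forward is essential.

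## II. Interference measurement scheme

The data occupy $N$ registers of $M$ modes each. Register $i$ holds an arbitrary mixed state $\rho_i$ of exactly $K$ photons, and the registers are independent. Each has dimension

$$d=\binom{M+K-1}{K}\ge 2 .$$

Fix a transmission $0<\eta<1$. We compare three types of measurement.

1. **Global measurements** are arbitrary measurements on all registers, after each photon has survived with probability $\eta$.
2. **Local measurements** are arbitrary measurements on each attenuated register separately.
3. **Interference measurements** send the data and an ancilla through a passive linear network, and count photons at the outputs. The transfer matrix $T$ of the network, including detector efficiency, satisfies $\|T\|_\infty^2\le\eta$.

In the third class, the network may have any finite number of modes and may mix all modes of all registers. The ancilla is any state independent of the data. It may be bright, squeezed or non-Gaussian. It may even be entangled with an ideal quantum memory, provided the measurement on that memory does not depend on the counts. Click detectors and postselection are included as classical processing, with every consumed copy counted.

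The registers may also be divided among several shots, each designed using the outcomes of earlier shots. No quantum system is carried between shots. What we exclude is *feed-forward*: using a count to control an operation within the same shot.

## III. Information limit under loss

Let the states depend differentiably on a parameter $\theta$ in an open subset of $\mathbb R^p$. A measurement with outcome probabilities $P_\theta$ has Fisher information matrix

$$F_{ab}=\sum_{P_\theta>0}\frac{\partial_aP_\theta\,\partial_bP_\theta}{P_\theta}.$$

For copies of one state $\rho_\theta$, define Hermitian $L_a$ by $\partial_a\rho=(\rho L_a+L_a\rho)/2$. The quantum Fisher information of one lossless copy is $J_{ab}=\operatorname{Re}\operatorname{Tr}[\rho L_aL_b]$.

The quantum Cramér–Rao bound allows $\operatorname{Tr}[J^{-1}F]$ to be of order $Nd^2$. Separable measurements obey the much stronger bound $\operatorname{Tr}[J^{-1}F]\le N(d-1)$ [6]. Our first result extends this bound to lossy interference, at the price of the factor

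$$\Gamma=8\left[(1+\eta)^K-1\right]\left(\frac{2}{1-\eta}\right)^{2K}. \tag{1}$$

For single photons, $\Gamma=32\eta/(1-\eta)^2$.

**Theorem 1.** *Every interference measurement with transmission at most $\eta<1$ on $N$ copies of a $K$-photon state $\rho_\theta$ satisfies*

$$\operatorname{Tr}[J^{-1}F]\le \tfrac12\,\Gamma N d$$

*at every $\theta$ where $J$ is invertible.*

A trace bound leaves room for a large advantage on a small set of parameters. The next theorem excludes this as well. It also allows the registers to hold different states, as in a quantum dataset.

**Theorem 2.** *Consider $K$-photon states $\rho_1(\theta),\dots,\rho_N(\theta)$ and an interference measurement with transmission at most $\eta<1$. For each $\theta_0$ there is a local measurement whose Fisher information satisfies*

$$F(\theta_0)\preceq 2\,\Gamma\,\eta^{-K}\ell_d^{\,2}\;F_{\rm loc}(\theta_0),\qquad \ell_d=2\lceil\log_2d\rceil+\tfrac12 .$$

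The main lemma is stated in Methods, and all proofs are given in the Supplementary Information.

The local measurement in Theorem 2 may depend on $\theta_0$. There is therefore no conflict with the advantage discussed in Ref. [5], which lies in comparing states about which nothing is known beforehand. Theorems 1 and 2 limit a different benefit, that of estimating many incompatible quantities from the same copies. We now turn them into finite-sample bounds.

## IV. Tomography of quantum data

Tomography asks for an estimate $\hat\rho$ with $\mathbb E\|\hat\rho-\rho\|_1\le\epsilon$ for every $K$-photon state $\rho$. Below, $c$ denotes a positive universal constant.

**Theorem 3.** *For $\epsilon\le c$, tomography by interference measurements with transmission at most $\eta<1$ requires*

$$N\ge \frac{c\,d^3}{\Gamma\,\epsilon^2}.$$

*For $K=1$, it is achieved with $N=O(d^3/(\eta\epsilon^2))$ by measuring one photon at a time.*

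A global measurement can select the copies that kept all $K$ photons and apply the algorithm of Ref. [1]. It needs only $O(\eta^{-K}d^2/\epsilon^2)$ copies. For single photons, an interferometer can match this rate only if $1-\eta=O(d^{-1/2})$.

The gap can be exponential in the physical size of the data. With $M=K^2$ we have $d\ge K^K$, so $\Gamma$ and $\eta^{-K}$ are both $d^{o(1)}$ at fixed $\eta$. Interference then needs at least $d^{3-o(1)}/\epsilon^2$ copies, while $d^{2+o(1)}/\epsilon^2$ suffice globally.

## V. Prediction from quantum data

Learning algorithms often need only the values $\operatorname{Tr}[\rho O_a]$ of $m$ known observables, such as the outputs of $m$ candidate classifiers. We ask for root-mean-square error at most $\epsilon$ on each value, for every state.

**Theorem 4.** *For every $m\le d$ there are $m$ observables of norm at most one on the $K$-photon space with the following property. For $\epsilon\le c/\sqrt m$, predicting them by interference measurements with transmission at most $\eta<1$ requires*

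$$N\ge \frac{c\,m}{\Gamma\,\epsilon^2}.$$

For single photons at fixed $\eta$, this is the cost of measuring each observable on its own batch of copies.

By contrast, Ref. [4] estimates any $m\ge2$ bounded observables to error $\epsilon$, with failure probability $\delta$, from $O(\epsilon^{-2}\log m\log(m/\delta))$ lossless copies. Taking $\delta=\epsilon^2$ gives the global rate in Table I.

**Table I.** Sample complexity for single-photon qudits at fixed $0<\eta<1$. Prediction is for worst-case observables with $2\le m\le d$ and $\epsilon\le c/\sqrt m$.

| Measurement | Tomography | Prediction |
|---|---|---|
| Local | $\Theta(d^3/\epsilon^2)$ | $\Theta(m/\epsilon^2)$ |
| Interference with any ancilla (this work) | $\Theta(d^3/\epsilon^2)$ | $\Theta(m/\epsilon^2)$ |
| Global [1, 2, 4] | $\Theta(d^2/\epsilon^2)$ | $O(\epsilon^{-2}\log m\log(m/\epsilon))$ |

## VI. Recovery by feed-forward

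The lower bounds already allow an ideal memory entangled with the ancilla. We now change one assumption and let the measurement on that memory depend on the counts.

**Theorem 5.** *Let $K=1$, and let all light have transmission $\eta$. With one round of feed-forward to an ideal memory, each copy of $\rho$ can be converted, with heralded probability $\eta/2$, into a stored copy of*

$$\mathcal D(\rho)=\tfrac{\eta}{2}\,\rho+\left(1-\tfrac{\eta}{2}\right)\operatorname{diag}\rho .$$

*Consequently, $O(d^2/(\eta^3\epsilon^2))$ copies suffice for tomography, and $O(\eta^{-3}\epsilon^{-2}\log m\log(m/\epsilon))$ suffice to predict any $m\ge2$ observables of norm at most one.*

The construction applies quantum scissors [16] to each mode, much as in entanglement-assisted telescopy [17]. It shows that the lossy optics can pass enough coherence into a memory for collective learning. The obstacle in Theorems 1–4 is the inability to act on the counts.

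## VII. Discussion

In the hierarchy of local, interference and global measurements, the place of interference depends on the task. For overlaps it matches global measurements [5]. For tomography and high-precision prediction of single-photon qudits under fixed loss, it matches local ones. Larger passive chips and better ancilla states do not change this scaling.

The theorems do not cover lossless devices, squeezers acting on the data, or data with coherence between photon numbers. Nor do they give lower bounds for testing problems. The factor $\Gamma$ grows exponentially with $K$, so the bounds are informative when $d\gg\Gamma$, that is, when there are sufficiently many modes per photon.

Three questions follow. The first is whether the logarithm in Theorem 2 is needed. The second is the optimal dependence on $K$ and $1-\eta$. The third is whether Theorem 1 has a lossless analogue when no ancilla photons are supplied.

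## Methods

### Central inequality

All four limits follow from one lemma, applied at a fixed value of $\theta$.

**Lemma 6.** *Suppose that $\partial_a\rho_i=X_{ia}+X_{ia}^\dagger$, and that operators $Z_i\succeq0$ satisfy*

$$\sum_a|\langle y|X_{ia}|u\rangle|^2\le\langle y|\rho_i|y\rangle\,\langle u|Z_i|u\rangle\qquad\text{for all }y,u. \tag{2}$$

*Then every interference measurement obeys $\operatorname{Tr}F\le\Gamma\sum_i\operatorname{Tr}Z_i$.*

The proof divides the loss into two parts. The part at the detectors limits how much an estimator can change when photons are removed. This is Parseval's identity on the biased Boolean cube [18], and is related in spirit to the noise-sensitivity analysis of Kalai and Kindler [14].

The part at the source gives each register a vacuum component. This lets us express the response to $\theta$ through those same photon removals. A commutator bound then splits the response into two terms. One involves a single matrix element of $X_{ia}$ per register and outcome, as in a local measurement. The other is controlled by the Hilbert–Schmidt norm of $X_{ia}$.

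### Reduction to one shot with uniform loss

Fisher information obeys the chain rule over shots, and each register is used at most once. It therefore suffices to prove Lemma 6 for one shot. A memory measurement that ignores the counts can be performed first. Its outcome is independent of $\theta$ and only selects an ancilla state, so we may drop the memory.

The contraction $T/\sqrt\eta$ is a block of a unitary. Adding vacuum inputs and detecting the extra outputs can only increase $F$. We may thus assume a lossless interferometer with uniform transmission $\eta$.

Uniform loss commutes with the interferometer. We write $\eta=\mu q$, and place transmission $\mu$ before the interferometer and $q$ after it. We take

$$\mu=\frac{1+\eta}{2},\qquad \tau:=\frac{1-q}{q}=\frac{1-\eta}{2\eta}. \tag{3}$$

## Supplementary Information

### SI. Proof of the central inequality

We have $F_{aa}=\sup_f\left(2\,\partial_a\mathbb Ef-\mathbb Ef^2\right)$, where $f$ ranges over finitely supported real functions of the detected counts. It suffices to prove

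$$\sum_a\left(2\,\partial_a\mathbb Ef_a-\mathbb Ef_a^2\right)\le\Gamma\sum_i\operatorname{Tr}Z_i \tag{S1}$$

for every choice of such functions $f_a$. The left side is trace-norm continuous in the ancilla state. We may therefore assume that the ancilla has bounded photon number, so that all sums below are finite.

#### A. Preliminaries

Let $\mathcal H_j=\operatorname{Sym}^j\mathbb C^M$. Operators on $\mathcal H_j$ are extended by zero to $(\mathbb C^M)^{\otimes j}$. For an operator $A$ on $\mathcal H_K$, let $A^{[j]}$ be its partial trace over $K-j$ photons. The source loss acts as

$$\mathcal L_\mu(A)=\bigoplus_{j=0}^K\beta_jA^{[j]},\qquad \beta_j=\binom Kj\mu^j(1-\mu)^{K-j}.$$

Condition (2) passes to these marginals. Let $e$ run over an orthonormal basis of the traced factors. The triangle inequality in the index $a$, followed by Cauchy–Schwarz, gives

$$\Big(\sum_a|\langle y|X^{[j]}_{ia}|u\rangle|^2\Big)^{1/2}\le\sum_e\sqrt{\langle y,e|\rho_i|y,e\rangle\langle u,e|Z_i|u,e\rangle}\le\sqrt{\langle y|\rho_i^{[j]}|y\rangle\langle u|Z_i^{[j]}|u\rangle}.$$

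In particular, the range of $X^{[j]}_{ia}$ lies in the support of $\rho_i^{[j]}$. Put $G_{iaj}=(\rho_i^{[j]})^{-1/2}X_{ia}^{[j]}$, with the inverse taken on that support. For every unit vector $\xi$,

$$\sum_a|\langle\xi|G_{iaj}|u\rangle|^2\le\langle u|Z_i^{[j]}|u\rangle,\qquad \sum_a\|X^{[j]}_{ia}\|_2^2\le\operatorname{Tr}Z_i . \tag{S2}$$

The second inequality follows by summing over orthonormal bases of $y$ and $u$.

Purify the attenuated register $i$ as

$$|\psi_i\rangle=\sqrt{\beta_0}\,|0\rangle|\bot\rangle+\sum_{j\ge1}\sqrt{\beta_j}\sum_l\sqrt{\rho_i^{[j]}}\,|l\rangle|\bar l\rangle .$$

Here $l$ runs over an orthonormal basis of $\mathcal H_j$, and the reference space is $\mathbb C|\bot\rangle\oplus\bigoplus_{j\ge1}\overline{\mathcal H_j}$. Let $|\Psi\rangle$ be the product of these vectors and a purification of the attenuated ancilla.

Let $c_x$ be the output annihilation operators. Those of the data modes are

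$$a_{ik}=\sum_xu_{xi}(k)\,c_x,\qquad\text{where}\quad\sum_x|u_{xi}\rangle\langle u_{xi}|=I_M .$$

For $\mathbf x=(x_1,\dots,x_j)$, write $c_{\mathbf x}=c_{x_1}\cdots c_{x_j}$ and $u_{\mathbf xi}=u_{x_1i}\otimes\dots\otimes u_{x_ji}$. Then

$$\sum_{\mathbf x}|u_{\mathbf xi}\rangle\langle u_{\mathbf xi}|=I. \tag{S3}$$

For a pattern $\mathbf r$ of output photon numbers, define the reference vectors

$$\Phi_{\mathbf r}=\langle\mathbf r|\Psi\rangle,\qquad \Phi_{\mathbf r\mathbf x}=\langle\mathbf r|c_{\mathbf x}|\Psi\rangle=\|\Phi_{\mathbf r\mathbf x}\|\,v_{\mathbf r\mathbf x},$$

where $v_{\mathbf r\mathbf x}$ is a unit vector, chosen arbitrarily if $\Phi_{\mathbf r\mathbf x}=0$. These vectors do not depend on the index $a$ or on the functions $f_a$.

#### B. Loss at the detectors

Fix one function $f$. Let $Y(\mathbf n)$ be its conditional expectation given the photon numbers $\mathbf n$ before the final loss $q$. Define

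$$\nabla_xY(\mathbf r)=Y(\mathbf r+e_x)-Y(\mathbf r),\qquad \mathcal E_j=\sum_{\mathbf r}\sum_{|\mathbf x|=j}\big(\nabla_{\mathbf x}Y(\mathbf r)\big)^2\|\Phi_{\mathbf r\mathbf x}\|^2,$$

where $\nabla_{\mathbf x}=\nabla_{x_1}\cdots\nabla_{x_j}$ and $|\mathbf x|$ is the length of the tuple. We claim that

$$\mathbb Ef^2=\sum_{j\ge0}\frac{\tau^j}{j!}\,\mathcal E_j . \tag{S4}$$

Condition on $\mathbf n$ and label its photons. Let $z_t\sim\operatorname{Bernoulli}(q)$ record whether photon $t$ is detected, and expand

$$f=\sum_S\hat f_S\prod_{t\in S}(z_t-q).$$

Deleting a set $R$ of photons beforehand gives $Y(\mathbf n-R)=\sum_{S\subseteq R}\hat f_S(-q)^{|S|}$. Möbius inversion yields

$$D_S:=\sum_{R\subseteq S}(-1)^{|R|}Y(\mathbf n-R)=q^{|S|}\hat f_S .$$

By orthogonality,

$$\mathbb E[f^2\mid\mathbf n]=\sum_S\hat f_S^{\,2}\,[q(1-q)]^{|S|}=\sum_S\tau^{|S|}D_S^2 .$$

If the photons of $S$ occupy the modes $\mathbf x$ and $\mathbf r=\mathbf n-S$, then $D_S=\nabla_{\mathbf x}Y(\mathbf r)$. Also, $\|\Phi_{\mathbf r\mathbf x}\|^2$ is the probability of $\mathbf n$ times the number of ordered tuples of distinct photons in the modes $\mathbf x$. Hence $\mathcal E_j=j!\,\mathbb E\sum_{|S|=j}D_S^2$, which proves (S4).

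#### C. Response to the parameters

Let $O$ be a Hermitian operator on one register. Write its number-preserving part in normal order as

$$\sum_j\frac1{j!}\sum_{\mathbf k,\mathbf l\in[M]^j}\langle\mathbf k|O_j|\mathbf l\rangle\,a_{\mathbf k}^\dagger a_{\mathbf l},$$

with $O_j$ Hermitian on $\mathcal H_j$. Loss multiplies the $j$-th term by $\mu^j$, so

$$\operatorname{Tr}[O\,\mathcal L_\mu(A)]=\sum_{j=0}^K\mu^j\binom Kj\operatorname{Tr}[O_jA^{[j]}].$$

Write $\operatorname{ad}_{\mathbf k}O=[a_{k_1},[\dots[a_{k_j},O]]]$. For $w\in\mathcal H_j$,

$$\langle0|\operatorname{ad}_{\mathbf k}O\,|w\rangle=\sqrt{j!}\,\langle\mathbf k|O_j|w\rangle .$$

Indeed, terms with fewer than $j$ creation operators are killed by the commutators. Terms with more are killed by $\langle0|$. Terms that change the photon number do not contribute.

Take $A=\partial_a\rho_i$. The $j=0$ term vanishes because $A$ is traceless, and we obtain

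$$\operatorname{Tr}[O\,\mathcal L_\mu(\partial_a\rho_i)]=2\operatorname{Re}\sum_{j=1}^K\frac{\mu^j\binom Kj}{\sqrt{j!}}\sum_{\mathbf k}\langle0|(\operatorname{ad}_{\mathbf k}O)\,X^{[j]}_{ia}|\mathbf k\rangle . \tag{S5}$$

For $w\in\mathcal H_j$ with $j\geq1$, define the reference operator $b_i(w)=|\bot\rangle\langle\bar w|$, which is linear in $w$. It satisfies

$$b_i(w)|\psi_i\rangle=\sqrt{\beta_j}\,\sqrt{\rho_i^{[j]}}\,|w\rangle|\bot\rangle . \tag{S6}$$

For any operator $Q$ on the optical register, it follows that

$$\langle\psi_i|b_i(w)\,Q|\psi_i\rangle=\sqrt{\beta_0\beta_j}\,\langle0|Q\sqrt{\rho_i^{[j]}}|w\rangle . \tag{S7}$$

By the product rule, $\partial_a\mathbb Ef$ is the sum over $i$ of (S5), where $O$ is the expectation of $Y(\hat{\mathbf n})$ over the other registers and the ancilla. This partial expectation commutes with the commutators on register $i$.

We now use the fact that the measurement is photon counting. It gives $[c_x,Y(\hat{\mathbf n})]=(\nabla_xY)(\hat{\mathbf n})\,c_x$, and hence

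$$[c_{x_1},[\dots[c_{x_j},Y(\hat{\mathbf n})]]]=(\nabla_{\mathbf x}Y)(\hat{\mathbf n})\,c_{\mathbf x}.$$

Apply (S7) with $w=G_{iaj}|\mathbf k\rangle$, expand each $a_{ik}$ in output modes, and insert $\sum_{\mathbf r}|\mathbf r\rangle\langle\mathbf r|$. With

$$B_{a\mathbf x}=\sum_ib_i(G_{iaj}u_{\mathbf xi}),$$

the result is

$$\partial_a\mathbb Ef=2\operatorname{Re}\sum_{j=1}^K\frac{\mu^j\binom Kj}{\sqrt{j!\,\beta_0\beta_j}}\sum_{\mathbf r}\sum_{|\mathbf x|=j}\nabla_{\mathbf x}Y(\mathbf r)\,\langle\Phi_{\mathbf r},B_{a\mathbf x}\Phi_{\mathbf r\mathbf x}\rangle .$$

Define

$$W_{aj}=\sum_{\mathbf r}\sum_{|\mathbf x|=j}|\langle\Phi_{\mathbf r},B_{a\mathbf x}v_{\mathbf r\mathbf x}\rangle|^2,\qquad \kappa_j=\frac{4\mu^{2j}\binom Kj^2}{\beta_0\beta_j\tau^j}.$$

Cauchy–Schwarz gives $|\partial_a\mathbb Ef|\le\sum_j\sqrt{\kappa_jW_{aj}}\sqrt{\tau^j\mathcal E_j/j!}$. Combining this with (S4) and $2st\le s^2+t^2$, we find

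$$2\,\partial_a\mathbb Ef-\mathbb Ef^2\le\sum_{j=1}^K\kappa_jW_{aj}. \tag{S8}$$

#### D. Summing over the parameters

Fix $j$, $\mathbf r$ and $\mathbf x$, and abbreviate $\Phi=\Phi_{\mathbf r}$ and $v=v_{\mathbf r\mathbf x}$. For $\mathbf w=(w_1,\dots,w_N)\in\mathcal H_j^N$, let $B(\mathbf w)=\sum_ib_i(w_i)$. Operators on different references commute, so

$$[B(\mathbf w),B(\mathbf w)^\dagger]=\sum_i\left(\|w_i\|^2|\bot\rangle\langle\bot|_i-|\bar w_i\rangle\langle\bar w_i|_i\right)\preceq\|\mathbf w\|^2 I .$$

It follows that

$$|\langle\Phi,B(\mathbf w)v\rangle|^2\le\|B(\mathbf w)^\dagger\Phi\|^2\le\|\Phi\|^2\|\mathbf w\|^2+\|B(\mathbf w)\Phi\|^2 .$$

Thus $\langle\Phi,B(\mathbf w)v\rangle$ is a linear functional of norm at most one on the linear space of pairs $(\|\Phi\|\mathbf w,\,B(\mathbf w)\Phi)$. By the Riesz representation theorem,

$$\langle\Phi,B(\mathbf w)v\rangle=\|\Phi\|\sum_i t_i\langle\xi_i,w_i\rangle+\langle\zeta,B(\mathbf w)\Phi\rangle,$$

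where the $\xi_i$ are unit vectors, $t_i\ge0$ and $\sum_it_i^2+\|\zeta\|^2\le1$. Therefore

$$|\langle\Phi,B(\mathbf w)v\rangle|^2\le\|\Phi\|^2\sum_i|\langle\xi_i,w_i\rangle|^2+\|B(\mathbf w)\Phi\|^2 . \tag{S9}$$

The vectors $\xi_i$ do not depend on $\mathbf w$, so the same vectors serve every parameter $a$. Substitute $w_i=G_{iaj}u_{\mathbf xi}$ in (S9) and sum over $a$, $\mathbf x$ and $\mathbf r$.

By (S2) and (S3), the first term contributes at most

$$\sum_{\mathbf r}\|\Phi_{\mathbf r}\|^2\sum_{i,\mathbf x}\langle u_{\mathbf xi}|Z_i^{[j]}|u_{\mathbf xi}\rangle=\sum_i\operatorname{Tr}Z_i .$$

For the second term, $\sum_{\mathbf r}\|B_{a\mathbf x}\Phi_{\mathbf r}\|^2=\|B_{a\mathbf x}\Psi\|^2$. Cross terms between registers vanish, because $\Psi$ is a product and $\langle\psi_i|b_i(w)|\psi_i\rangle=0$. By (S6), (S3) and (S2), this term contributes

$$\beta_j\sum_{i,a,\mathbf x}\|X^{[j]}_{ia}u_{\mathbf xi}\|^2=\beta_j\sum_{i,a}\|X_{ia}^{[j]}\|_2^2\le\sum_i\operatorname{Tr}Z_i .$$

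Hence $\sum_aW_{aj}\le2\sum_i\operatorname{Tr}Z_i$. Finally, (3) gives $\mu(1-\mu)/\tau=\mu\eta\le\eta$, so

$$2\sum_{j=1}^K\kappa_j=\frac{8}{(1-\mu)^{2K}}\sum_{j=1}^K\binom Kj\left(\frac{\mu(1-\mu)}{\tau}\right)^j\le\Gamma .$$

Summing (S8) over $a$ proves (S1), and with it Lemma 6. ∎

### SII. Information bounds

#### A. Proof of Theorem 1

Reparametrise linearly so that $J=I$. The $L_a$ are then orthonormal for the positive semidefinite form

$$(A,B)=\tfrac12\operatorname{Tr}[\rho(A^\dagger B+BA^\dagger)].$$

For any matrix $A$,

$$|\langle y|\rho A|u\rangle|^2\le\langle y|\rho|y\rangle\,\|\sqrt\rho A\|_2^2\,\|u\|^2\le2\langle y|\rho|y\rangle\,\|u\|^2\,(A,A).$$

Bessel's inequality gives $\sum_a|\langle y|\rho L_a|u\rangle|^2\le2\langle y|\rho|y\rangle\|u\|^2$. Condition (2) thus holds with $X_a=\rho L_a/2$ and $Z=I/2$. Lemma 6 gives the claim. ∎

#### B. Proof of Theorem 2

Consider first one register, with state $\rho$ and directional derivatives $\Delta_1,\dots,\Delta_p$. Let $\mathcal F$ be the supremum, over finite-outcome measurements on the lossless state, of the sum of the Fisher informations in these directions. We show that (2) can be met with $\operatorname{Tr}Z$ exceeding $\ell_d^2\mathcal F$ by an arbitrarily small amount.

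*A dual bound.* Define

$$h(u)=\frac{\sum_a\langle u|\Delta_a|u\rangle^2}{\langle u|\rho|u\rangle}.$$

On $\ker\rho$ the numerator also vanishes, and we set $h=0$ there. For $A\succeq0$, let $g(A)$ be the supremum of $\sum_xh(u_x)$ over finite decompositions $A=\sum_x|u_x\rangle\langle u_x|$.

This function is concave and homogeneous. It is finite because $h(u)\le\sum_a\langle u|L_a\rho L_a|u\rangle$. Let $Z_0$ be a supergradient of $g$ at $I$. Homogeneity gives

$$\operatorname{Tr}Z_0=g(I)\le\mathcal F,\qquad h(u)\le g(|u\rangle\langle u|)\le\langle u|Z_0|u\rangle .$$

After adding an arbitrarily small multiple of $I$, we may assume $Z_0\succ0$.

*Triangular splitting.* Apply $A\mapsto Z_0^{-1/2}AZ_0^{-1/2}$ to $\rho$ and to each $\Delta_a$. Choose a basis in which the transformed $\rho$ is $\operatorname{diag}(s_1\ge\dots\ge s_d)$. In these coordinates write

$$\Delta(y,u)=(\langle y|\Delta_a|u\rangle)_a,\qquad\|y\|_s^2=\sum_ks_k|y_k|^2 .$$

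The dual bound becomes $\|\Delta(u,u)\|\le\|u\|_s\|u\|$.

Let $y$ and $u$ be unit vectors, with every index in the support of $y$ preceding every index in the support of $u$. Then $\|u\|_s\le\|y\|_s$. The vector $\Delta(y,u)$ is the average over $\phi$ of $e^{-i\phi}\Delta(y+e^{i\phi}u,\,y+e^{i\phi}u)$, so its norm is at most $2\|y\|_s$. Rescaling gives

$$\|\Delta(y,u)\|\le2\|y\|_s\|u\| \tag{S10}$$

for all vectors with supports ordered in this way.

Let $X_a$ be the strictly upper triangular part of $\Delta_a$ plus half its diagonal, so that $\Delta_a=X_a+X_a^\dagger$. We use the standard dyadic decomposition of a triangle [19]. Repeated bisection splits the strict upper triangle into $\lceil\log_2d\rceil$ levels. Each level consists of rectangles with disjoint row sets and disjoint column sets.

By (S10) and Cauchy–Schwarz, each level contributes at most $2\|y\|_s\|u\|$ to $\|X(y,u)\|$. The diagonal contributes at most $\frac12\sum_k\sqrt{s_k}|y_k||u_k|\le\frac12\|y\|_s\|u\|$. Hence

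$$\|X(y,u)\|\le\ell_d\|y\|_s\|u\|\qquad\text{for all }y,u .$$

Transforming back gives (2) with $Z=\ell_d^2Z_0$.

*From traces to matrices.* Let $\mathcal S$ be the set of Fisher matrices at $\theta_0$ of products of finite-outcome measurements on the lossless registers. It is bounded. It is also convex, since each register may choose its measurement at random and record the choice.

For any real matrix $V=RR^{\mathsf T}$, apply the preceding argument and Lemma 6 to the directions given by the columns of $R$. This yields

$$\operatorname{Tr}[VF]\le\Gamma\ell_d^2\,\sup_{S\in\mathcal S}\operatorname{Tr}[VS]\qquad\text{for all }V\succeq0 .$$

The set $\{S-P: S\in\overline{\mathcal S},\,P\succeq0\}$ is closed and convex. Any functional separating a point from it is given by some $V\succeq0$. Therefore $F\preceq\Gamma\ell_d^2S^*$ for some $S^*\in\overline{\mathcal S}$.

The midpoint of $S^*$ and a relative interior point of $\mathcal S$ lies in $\mathcal S$ and dominates $S^*/2$. Perform the corresponding measurement on each register that kept all $K$ photons, and discard the others. This multiplies its Fisher information by $\eta^K$ and gives the stated bound. ∎

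### SIII. Sample complexity

We use the van Trees inequality [20] in the following form. Let the prior density on $\mathbb R^p$ be $\varphi^2$, with $\varphi$ Lipschitz and compactly supported. Then every estimator satisfies

$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{p^2}{\mathbb E\operatorname{Tr}F+I_\varphi},\qquad I_\varphi=4\int\|\nabla\varphi\|^2 . \tag{S11}$$

The required regularity holds below because the outcome probabilities are polynomials in $\theta$. The symbols $C,C_1,C_2$ denote universal constants.

#### A. Proof of Theorem 3

Let $p=d^2-1$, and let $A_1,\dots,A_p$ be a Hilbert–Schmidt orthonormal basis of the traceless Hermitian matrices. For $\delta\le1/2$, consider the family

$$\rho_\theta=\frac Id+H,\qquad H=\sum_a\theta_aA_a,\qquad\|H\|_\infty\le\frac\delta d .$$

On this family $\rho_\theta\succeq I/(2d)$, and $\sum_a|\langle y|A_a|u\rangle|^2\le\|y\|^2\|u\|^2$. Condition (2) holds with $X_a=A_a/2$ and $Z=(d/2)I$. Hence $\operatorname{Tr}F\le\Gamma Nd^2/2$.

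Let $\gamma$ be the centred Gaussian density with variance $s^2$ in each coordinate. The standard bound $\mathbb E_\gamma\|H\|_\infty\le Cs\sqrt d$ [21] shows that $s=\delta/(2Cd^{3/2})$ gives $\mathbb E_\gamma\|H\|_\infty\le\delta/(2d)$.

The cutoff $\chi=(1-d\|H\|_\infty/\delta)_+$ is $(d/\delta)$-Lipschitz and satisfies $\mathbb E_\gamma\chi^2\ge1/4$. The prior with $\varphi=\chi\sqrt{\gamma/\mathbb E_\gamma\chi^2}$ is supported on the family and has

$$I_\varphi\le32\left(\frac{p}{4s^2}+\frac{d^2}{\delta^2}\right)\le\frac{C_1d^5}{\delta^2}.$$

Replace the estimate by a member of the family nearest to it in trace norm. This at most doubles the error. Since $\|A\|_2^2\le\|A\|_\infty\|A\|_1$, the new estimate has $\mathbb E\|\hat\theta-\theta\|^2\le4\delta\epsilon/d$. Using $p\ge d^2/2$ in (S11) gives

$$\frac{\Gamma Nd^2}{2}+\frac{C_1d^5}{\delta^2}\ge\frac{d^5}{16\,\delta\epsilon}.$$

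For $\epsilon\le1/(64C_1)$, take $\delta=32C_1\epsilon$. Then $N\ge d^3/(512\,C_1\Gamma\epsilon^2)$.

For the upper bound with $K=1$, use the standard random-basis estimator. Send each photon through an independent Haar-random interferometer. A detection in the direction $u$ gives the unbiased estimate $(d+1)|u\rangle\langle u|-I$, whose squared Hilbert–Schmidt norm is at most $2d^2$. Averaging $n\ge1$ detections gives expected trace-norm error at most $\sqrt{2d^3/n}$. If $n=0$, output any state. Since $n\sim\operatorname{Bin}(N,\eta)$ satisfies $\mathbb E[1/(n+1)]\le1/(\eta N)$, the claim follows. ∎

#### B. Proof of Theorem 4

For $m\le d$, there are traceless Hermitian $A_1,\dots,A_m$ such that

$$\operatorname{Tr}[A_aA_b]=d\,\delta_{ab},\qquad\Big\|\sum_a\theta_aA_a\Big\|_\infty\le C_2\|\theta\|\quad(\theta\in\mathbb R^m). \tag{S12}$$

This is a standard Dvoretzky-type fact. Take $m$ independent standard Gaussian vectors $H_a$ in the traceless Hermitian matrices. For unit $\theta$ and $u$, the variable $\sum_a\theta_a\langle u|H_a|u\rangle$ is Gaussian with variance at most one. A union bound over nets of size $e^{O(d)}$ gives $\|\sum_a\theta_aH_a\|_\infty\le C\sqrt d\,\|\theta\|$ for all $\theta$, with high probability.

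For large $d$, a $(d^2-1)\times m$ Gaussian matrix has least singular value at least $d/2$ with high probability [21]. Orthonormalising the $H_a$ and multiplying by $\sqrt d$ then gives (S12). For bounded $d$, any orthogonal family works after enlarging $C_2$.

Take $O_a=A_a/C_2$ and

$$\rho_\theta=\frac1d\Big(I+\sum_a\theta_aA_a\Big),\qquad|\theta_a|\le h:=\frac1{2C_2\sqrt m}.$$

Then $\operatorname{Tr}[\rho_\theta O_a]=\theta_a/C_2$ and $\rho_\theta\succeq I/(2d)$. Applying (S12) to real and imaginary parts gives

$$\sum_a|\langle y|A_a|u\rangle|^2\le2C_2^2\|y\|^2\|u\|^2 .$$

Condition (2) holds with $X_a=A_a/(2d)$ and $Z=C_2^2I/d$. Hence $\operatorname{Tr}F\le C_2^2\Gamma N$.

The prior with $\varphi\propto\prod_a\cos(\pi\theta_a/(2h))$ on the cube has $I_\varphi=4\pi^2C_2^2m^2$. The accuracy requirement gives $\mathbb E\|\hat\theta-\theta\|^2\le mC_2^2\epsilon^2$. By (S11),

$$C_2^2\Gamma N+4\pi^2C_2^2m^2\ge\frac{m}{C_2^2\epsilon^2}.$$

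If $\epsilon^2\le1/(8\pi^2C_2^4m)$, it follows that $N\ge m/(2C_2^4\Gamma\epsilon^2)$. ∎

### SIV. Feed-forward protocol

*Proof of Theorem 5.* For each data mode, prepare an optical ancilla mode and a memory qubit in the state

$$\frac{|1\rangle_{\rm opt}|0\rangle_{\rm mem}+|0\rangle_{\rm opt}|1\rangle_{\rm mem}}{\sqrt2}.$$

Interfere the data and ancilla modes on a balanced beamsplitter and count both outputs. If exactly one photon is counted, correct the sign of the memory qubit according to which detector fired. Otherwise reset the qubit to $|0\rangle$. Then discard the count.

Move the loss in front of the beamsplitter, and consider the map from the attenuated data mode to the qubit. The ancilla has two unnormalised branches, with and without a lost photon:

$$\sqrt{\frac{1-\eta}{2}}\,|0,0\rangle,\qquad\frac{\sqrt\eta\,|1,0\rangle+|0,1\rangle}{\sqrt2}.$$

Up to a global sign, each of the two one-count outcomes therefore has the Kraus operators

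$$\tfrac12\sqrt{1-\eta}\,|0\rangle\langle1|,\qquad\tfrac12\left(\sqrt\eta\,|0\rangle\langle0|+|1\rangle\langle1|\right).$$

The zero-count and two-count outcomes have Kraus operators proportional to $|0\rangle\langle0|$ and $|0\rangle\langle1|$, respectively. The resulting channel is

$$|0\rangle\langle0|\mapsto|0\rangle\langle0|,\qquad|1\rangle\langle1|\mapsto\tfrac12|1\rangle\langle1|+\tfrac12|0\rangle\langle0|,\qquad|1\rangle\langle0|\mapsto\tfrac{\sqrt\eta}{2}|1\rangle\langle0| .$$

Apply it to all $d$ modes of the attenuated state $\eta\rho+(1-\eta)|0\rangle\langle0|$. The memory is left in

$$\tfrac\eta2\,\mathcal D(\rho)+\left(1-\tfrac\eta2\right)|0\rangle\langle0| .$$

Measuring its total excitation number heralds $\mathcal D(\rho)$ with probability $\eta/2$, independently for each copy.

The inverse map is $\mathcal D^{-1}(A)=\frac2\eta\left[A-(1-\frac\eta2)\operatorname{diag}A\right]$. It is self-adjoint and increases both the trace norm and the operator norm by a factor of at most $4/\eta$.

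For tomography, Ref. [1] gives expected squared Hilbert–Schmidt error $O(d/n)$ from $n$ copies, and hence expected trace-norm error $O(d/\sqrt n)$. Apply it to the $\operatorname{Bin}(N,\eta/2)$ stored copies and invert $\mathcal D$. The expected error is $O(d/\sqrt{\eta^3N})$.

For prediction, use $\operatorname{Tr}[\rho O_a]=\operatorname{Tr}[\mathcal D(\rho)\,\mathcal D^{-1}(O_a)]$. Apply Ref. [4] to the observables $(\eta/4)\mathcal D^{-1}(O_a)$, with accuracy of order $\eta\epsilon$ and failure probability of order $\epsilon^2$. Rescale the estimates and clip them to $[-1,1]$. By a Chernoff bound, the stated number of data copies supplies enough stored copies except with probability of order $\epsilon^2$.

All operations on the memory together form one measurement, chosen after the counts are known. ∎
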